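# A NEARLY SHARP SOURCE BOUND FOR UNDERDETERMINED COMPLEX MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

De Lathauwer, De Moor, Vandewalle and Cardoso state that the linear independence condition behind their fourth-order ICA algorithm holds generically for $R$ complex sources and $J$ sensors if $R(R-1)\leqslant J^2(J-1)^2/2$. Their argument is incomplete, and we know of no complete proof. We give a short, self-contained proof of the statement with two extra sensors, that is, under the condition $R(R-1)\leqslant (J-2)^2(J-3)^2/2$. This shows that the threshold is $J^2/\sqrt2-O(J)$, whereas the best earlier proof known to us reaches about $J^2/2$. A half-page commutator argument already exceeds that earlier bound. We do not prove the exact bound, and we do not treat real mixtures.

## 1. INTRODUCTION

Consider Independent Component Analysis (ICA) in the model

$$Y=\mathbf AX+N, \tag{1}$$

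with $R$ independent sources, $J\geqslant2$ sensors and Gaussian noise. Let $A_1,\dots,A_R\in\mathbb C^J$ be the columns of the mixing matrix $\mathbf A$. Algorithm 1 of [6], which builds on [2], uses the mapping

$$(\Phi(\mathbf X,\mathbf Y))_{ijkl}=x_{ij}y^*_{kl}+y_{ij}x^*_{kl}-x_{ik}y^*_{jl}-y_{ik}x^*_{jl}, \tag{2}$$

and requires that

$$\{\Phi(A_pA_p^H,A_qA_q^H)\}_{p<q}\ \text{ be linearly independent.} \tag{3}$$

The main theorem of that paper, [6, Theor. 3], asserts that (3) holds generically, i.e., outside a set of Lebesgue measure zero, if

$$R(R-1)\leqslant J^2(J-1)^2/2. \tag{4}$$

It also gives bounds for real mixtures with $J\leqslant8$.

The argument in [6] writes the tensors in (3) as images of certain vectors under a fixed linear map, and compares their number with the rank of the map. It does not show that the span of these vectors avoids the kernel. The later proofs in [4, 5] rely on a lemma that was refuted by Johnston, Lovitz and Vijayaraghavan [7, App. A]. Their own theorem yields the range $R\leqslant(J-1)^2/4$.

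Dastidar, Weicht and Wein [3] raised this to $R\leqslant(J-1)(J-2)/2$, by a case analysis of a symbolic determinant that takes about twelve pages. They conjectured that the true leading constant is $1/\sqrt2$. Both [3] and [7] concern a more general problem about rank-1 matrices in a subspace. Their bounds apply to (3) through Theor. 1 below.

**The present paper falls short of the full theorem.** We prove that (3) holds generically, in the complex case, if

$$R(R-1)\leqslant (J-2)^2(J-3)^2/2, \tag{5}$$

which is (4) with $J$ replaced by $J-2$.

Section 2 removes the complex conjugation from the problem.

Section 3 proves the range $R\leqslant J\lfloor J/2\rfloor$. For condition (3), this is both stronger and much shorter than [3]. The use of a commutator is in the spirit of Strassen [8].

Section 4 proves (5) by adding two coordinates at a time. It adapts the stationarity argument of Blomenhofer and Casarotti [1, Lemma 3.2], who trace the idea to Ådlandsvik and Nenashev. It also uses a coordinate shared between groups of vectors, a device that appears in [3]. None of the cited results is used in our proofs.

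## 2. REFORMULATION

We say that a property holds for *general* values of some complex variables if it holds outside the zero set of a nonzero polynomial. Finitely many such properties can be imposed simultaneously. A matrix with polynomial entries attains its largest rank at general values.

Let $m,n\geqslant2$. Call $R$ *$(m,n)$-admissible* if the tensors

$$F_{pq}=(a_p\wedge a_q)\otimes(b_p\wedge b_q),\qquad 1\leqslant p<q\leqslant R, \tag{6}$$

are linearly independent for some, and hence for general, $a_p\in\mathbb C^m$ and $b_p\in\mathbb C^n$. This property is symmetric in $m$ and $n$, and it persists when $R$ decreases.

**Theorem 1.** If $R$ is $(J,J)$-admissible, then (3) holds generically in $\mathbb C^{J\times R}$. If (4) fails, then (3) fails for every $\mathbf A$.

*Proof:* Expanding Eq. (2) gives

$$(\Phi(aa^H,cc^H))_{ijkl}=(a_ic_l-a_lc_i)(a_jc_k-a_kc_j)^*.$$

So, up to the order of the indices, the tensors in (3) are the $F_{pq}$ with $a_p=A_p$ and $b_p=A_p^*$. They lie in a space of dimension $\binom J2^2$, which proves the second claim.

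If $R$ is admissible, the matrix with columns $F_{pq}$ has a minor $P(a,b)$ of order $\binom R2$ that is a nonzero polynomial. The substitution $a=x+\mathrm iy$, $b=x-\mathrm iy$ is invertible, so $P(x+\mathrm iy,x-\mathrm iy)$ is a nonzero polynomial too. Its real zeros form a set of measure zero. ■

## 3. CONSTRUCTION 1

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb C^n$.

**Theorem 2.** For $m,n\geqslant2$, the number $m\lfloor n/2\rfloor$ is $(m,n)$-admissible.

*Proof:* Take general $(m\times m)$ matrices $\mathbf S_1,\dots,\mathbf S_{\lfloor n/2\rfloor}$. Each has $m$ distinct eigenvalues, and the commutator of any two is invertible. For the latter claim one example suffices. If $\omega=e^{2\pi\mathrm i/m}$, then $\mathbf S=\operatorname{diag}(1,\omega,\dots,\omega^{m-1})$ and the cyclic shift $\mathbf T$ satisfy $\mathbf{ST}-\mathbf{TS}=(\omega-1)\mathbf{TS}$.

Split the indices $p$ into groups of size $m$. In group $j$, let the $a_p$ be an eigenbasis of $\mathbf S_j$, with eigenvalues $\lambda_p$, and put

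$$b_p=e_{2j-1}+\lambda_pe_{2j}\in B_j:=\operatorname{span}(e_{2j-1},e_{2j}).$$

The spaces $B_j\wedge B_k$, $j\leqslant k$, form a direct sum, so each pair of groups may be treated separately.

Within group $j$, the tensors $F_{pq}=(\lambda_q-\lambda_p)(a_p\wedge a_q)\otimes(e_{2j-1}\wedge e_{2j})$ are independent, because the $a_p$ form a basis.

Now suppose that $\sum w_{pq}F_{pq}=0$, where $p$ runs through group $j$ and $q$ through group $k\neq j$. Put $\mathbf S=\mathbf S_j$, $\mathbf T=\mathbf S_k$ and $\mathbf M=\sum w_{pq}a_pa_q^T$. The four coordinates of $b_p\wedge b_q$ are $1,\lambda_p,\lambda_q,\lambda_p\lambda_q$. The relation therefore says that

$$\mathbf M,\qquad\mathbf{SM},\qquad\mathbf{MT}^T,\qquad\mathbf{SMT}^T$$

are symmetric. The first three symmetries give $\mathbf{SM}=\mathbf{MS}^T$ and $\mathbf{TM}=\mathbf{MT}^T$. With the fourth, we obtain

$$\mathbf{STM}=\mathbf{SMT}^T=\mathbf{TMS}^T=\mathbf{TSM}.$$

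Since the commutator is invertible, $\mathbf M=0$. The matrices $a_pa_q^T$ form a basis, so all $w_{pq}$ vanish. ■

## 4. CONSTRUCTION 2

To go further, we will add about $\sqrt2\,n$ new pairs $(a_q,b_q)$ whenever $m$ increases by two. The difficulty lies in the tensors $F_{pq}$ with $p$ old and $q$ new. Once the new pairs are fixed, each old pair contributes a subspace, and we need these subspaces to form a direct sum.

The following criterion serves this purpose. Its exchange argument is that of [1]. The irreducibility assumed there is replaced by inequality (7).

**Theorem 3.** Let $U,W$ be finite-dimensional complex vector spaces, with $\dim U=d\geqslant1$. Let $L(x)$ be the image of a linear map $U\to W$ that depends polynomially on $x\in\mathbb C^\nu$ and is injective for general $x$. Let a group $G$ act linearly on $\mathbb C^\nu$ and $W$, with $gL(x)=L(gx)$. Suppose that, for some number $K$, every $G$-invariant subspace $W'\subseteq W$ satisfies

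$$\dim W'\geqslant K\dim(L(x)\cap W')\qquad\text{for general }x. \tag{7}$$

If $k\leqslant K-d$, then the sum $L(x_1)+\dots+L(x_k)$ is direct for general $x_1,\dots,x_k$.

*Proof:* For $y=(y_1,\dots,y_s)$, write $\Sigma(y)=L(y_1)+\dots+L(y_s)$, and let $h_s$ be the largest dimension of such a sum. For general $(x,y)$, the space $L(x)\cap\Sigma(y)$ has dimension $\varepsilon_s=d+h_s-h_{s+1}$. Clearly $0=\varepsilon_0\leqslant\varepsilon_1\leqslant\dots\leqslant d$.

Suppose that the conclusion fails, so that $\varepsilon_{k-1}\geqslant1$. The $d+1$ numbers $\varepsilon_{k-1},\dots,\varepsilon_{k+d-1}$ then lie in $\{1,\dots,d\}$. Hence

$$\varepsilon_s=\varepsilon_{s+1}=:\varepsilon\geqslant1\qquad\text{for some }s\leqslant k+d-2<K.$$

Take a general triple $(x,y,y')$, where $y$ and $y'$ are $s$-tuples. Since $\varepsilon_s=\varepsilon_{s+1}$, the space $L(x)\cap\Sigma(y)$ does not change when we append $y'_1$ to $y$, nor when we then delete $y_1$. After $s$ such exchanges we find

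$$L(x)\cap\Sigma(y)=L(x)\cap\Sigma(y'). \tag{8}$$

Let $\Omega=\{y':\dim\Sigma(y')=h_s\}$, and consider the $G$-invariant subspace

$$W'=\bigcap_{y'\in\Omega}\Sigma(y').$$

Fix a general $(x,y)$ and put $I=L(x)\cap\Sigma(y)$. By Eq. (8), $\dim(I+\Sigma(y'))\leqslant h_s$ for general $y'$, and hence for all $y'$. Thus $I\subseteq\Sigma(y')$ for every $y'\in\Omega$. So $I\subseteq W'\subseteq\Sigma(y)$, and therefore

$$L(x)\cap\Sigma(y)=L(x)\cap W'. \tag{9}$$

Inequality (7) now gives $\dim W'\geqslant K\varepsilon$.

On the other hand, take general $y_1,\dots,y_{s+1}$. The sum of any $s$ of the spaces $L(y_i)$ contains $W'$, and by Eq. (9) it meets the remaining one only inside $W'$. Hence the images of these spaces in $W/W'$ form a direct sum. Each image has dimension $d-\varepsilon$, so

$$sd\geqslant\dim\Sigma(y_1,\dots,y_s)=\dim W'+s(d-\varepsilon).$$

Thus $\dim W'\leqslant s\varepsilon<K\varepsilon$, a contradiction. ■

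We now choose the new pairs. From here on, let

$$d=d_n=\left\lfloor\sqrt{2n(n-1)}\right\rfloor.$$

Assume for the moment that $n\geqslant5$. Then $(n+1)^2\leqslant2n(n-1)<(2n-1)^2$. We may therefore split $\{1,\dots,n\}$ into sets $I_1$ and $I_2$, of sizes

$$\ell=2n-d\geqslant2\qquad\text{and}\qquad r=d-n\geqslant1.$$

For $j\in I_1$, let the $D_j$ be distinct one-dimensional subspaces of $\mathbb C^2$. For $j\in I_2$, let $D_j=\mathbb C^2$. Put

$$U=\bigoplus_{j=1}^nD_j\otimes e_j,\qquad Z=\mathbb C^2\otimes\Lambda^2\mathbb C^n.$$

The space $U$ has dimension $\ell+2r=d$, and it has a basis of rank-1 tensors. For $b\in\mathbb C^n$ and $u=\sum u_j\otimes e_j\in U$, write

$$b\wedge u=\sum_j u_j\otimes(b\wedge e_j)\in Z.$$

Let $H$ be the group of all $g\in GL_n(\mathbb C)$ such that $1\otimes g$ preserves $U$. It acts on $Z$ through the second factor.

**Theorem 4.** Let $n\geqslant5$, let $Z'\subseteq Z$ be an $H$-invariant subspace, and put $E(b)=\{u\in U:b\wedge u\in Z'\}$. Then, for general $b$,

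$$\dim Z'\geqslant\frac d2\,\dim E(b).$$

*Proof:* The dimension of $E(b)$ is smallest at general $b$, so it suffices to prove the inequality for the single vector $b=\sum_{i\in I_1}e_i$.

We first bound $\dim Z'$ from below. Since $H$ contains the invertible diagonal matrices,

$$Z'=\bigoplus_{i<j}Z_{ij}\otimes(e_i\wedge e_j)$$

for some subspaces $Z_{ij}=Z_{ji}\subseteq\mathbb C^2$. For $l\in I_2$ and $i\neq l$, the group $H$ also contains the map that sends $e_i$ to $e_i+e_l$ and fixes the other basis vectors. Hence

$$Z_{ij}\subseteq Z_{lj}\qquad\text{for distinct }i,j,l\text{ with }l\in I_2. \tag{10}$$

Let $\alpha$ be the average of $\dim Z_{ij}$ over the pairs inside $I_1$, and let $\beta$ be its average over $I_1\times I_2$. Averaging (10) over $i,j\in I_1$ and $l\in I_2$ gives $\alpha\leqslant\beta$. Averaging over $i\in I_1$ and $j,l\in I_2$ shows that the pairs inside $I_2$, if there are any, have average at least $\beta$. Consequently,

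$$\dim Z'\geqslant\binom n2\big(\theta\alpha+(1-\theta)\beta\big),\qquad\theta=\frac{\ell(\ell-1)}{n(n-1)}. \tag{11}$$

Next we bound $\dim E(b)$ from above. Every $u\in E(b)$ satisfies

$$u_j-u_i\in Z_{ij}\quad(i,j\in I_1,\ i\neq j),\qquad\quad u_l\in Z_{il}\quad(i\in I_1,\ l\in I_2).$$

By the second condition, the projection of $E(b)$ onto the components in $I_2$ has dimension at most $\sum_{l\in I_2}\min_{i\in I_1}\dim Z_{il}\leqslant r\beta$.

Let $f$ be the dimension of its projection onto the components in $I_1$. These components are one-dimensional, so we can mark $f$ indices $j\in I_1$ at which the $u_j\in D_j$ vary independently. As the lines $D_j$ are distinct, the first condition shows that $\dim Z_{ij}$ is at least the number of marked indices among $i,j$. Summing over the pairs inside $I_1$ gives $(\ell-1)f\leqslant\binom\ell2\alpha$, or $f\leqslant\ell\alpha/2$. Thus

$$\dim E(b)\leqslant\frac{\ell\alpha}2+r\beta=\frac d2\big(\theta'\alpha+(1-\theta')\beta\big),\qquad\theta'=\frac\ell d. \tag{12}$$

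The integers $\ell-1$ and $d$ have sum $2n-1$, so their product is at most $n(n-1)$. This means that $\theta\leqslant\theta'$. Since $\alpha\leqslant\beta$, inequalities (11) and (12) yield

$$\dim Z'\geqslant\frac{n(n-1)}d\,\dim E(b)\geqslant\frac d2\,\dim E(b).\qquad■$$

We can now carry out the induction.

**Theorem 5.** For $m\geqslant3$ and $n\geqslant2$, every $R\leqslant(m-3)d_n/2$ is $(m,n)$-admissible.

*Proof:* We always have $d\leqslant2n$, and $d=n$ for $n\leqslant4$. So if $m\leqslant4$ or $n\leqslant4$, then $R\leqslant n\lfloor m/2\rfloor$, and Theor. 2 applies with $m$ and $n$ interchanged.

Let $n\geqslant5$, and suppose that $k=\lfloor(m-3)d/2\rfloor$ is $(m,n)$-admissible. It remains to show that $k+d$ is $(m+2,n)$-admissible. Write

$$\mathbb C^{m+2}=V_1\oplus V_0\oplus V_2,$$

with summands of dimensions $m-1$, $1$ and $2$. Take $k$ "old" pairs with $a_p\in V_1\oplus V_0$ and $d$ "new" pairs with $a_q\in V_0\oplus V_2$. Denote the $V_1$-component of $a_p$ by $a'_p$, and the $V_2$-component of $a_q$ by $a''_q$.

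We claim that, for general such pairs, each of the following families is linearly independent:

1. the $F_{pq}$ with both indices old;
2. the $F_{pq}$ with both indices new;
3. the tensors $a'_p\otimes a''_q\otimes(b_p\wedge b_q)$ with $p$ old and $q$ new.

It suffices to find an example for each family separately.

For the first family, this is the induction hypothesis.

For the second, put $t=\lfloor n/2\rfloor$. Then $2n(n-1)\leqslant8t^2+4t<(3t+1)^2$, so $d\leqslant3t$. By Theor. 2, $d$ is $(3,n)$-admissible.

For the third, identify $V_2$ with $\mathbb C^2$ and let the $a''_q\otimes b_q$ be a basis of $U$. We apply Theor. 3 with

$$W=V_1\otimes Z,\qquad L(a,b)=a\otimes(b\wedge U),\qquad G=GL(V_1)\times H.$$

The map $u\mapsto a\otimes(b\wedge u)$ is injective for general $(a,b)$, by Theor. 4 with $Z'=0$. Every $G$-invariant subspace has the form $W'=V_1\otimes Z'$, with $Z'$ invariant under $H$. For general $(a,b)$ we have $\dim(L(a,b)\cap W')=\dim E(b)$. Theor. 4 therefore gives (7) with $K=(m-1)d/2$. Since $k\leqslant K-d$, the spaces $L(a'_p,b_p)$ form a direct sum of dimension $kd$ for general old pairs. This proves the claim.

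Now consider a linear relation among all the $F_{pq}$, and take its component in $(V_1\wedge V_2)\otimes\Lambda^2\mathbb C^n$. The first two families contribute nothing, while the mixed $F_{pq}$ give the third family. Hence the mixed coefficients vanish. Finally,

$$\Lambda^2(V_1\oplus V_0)\cap\Lambda^2(V_0\oplus V_2)=\Lambda^2V_0=0.$$

What is left thus splits into a relation in the first family and a relation in the second. Both are trivial. ■

Returning to the mixture (1), we obtain our result.

**Theorem 6.** For $J\geqslant2$, condition (3) holds generically in $\mathbb C^{J\times R}$ if

$$R\leqslant\max\left\{J\left\lfloor\frac J2\right\rfloor,\ \frac{J-3}2\left\lfloor\sqrt{2J(J-1)}\right\rfloor\right\}. \tag{13}$$

In particular, it holds generically if $R(R-1)\leqslant(J-2)^2(J-3)^2/2$.

*Proof:* The first statement combines Theors. 1, 2 and 5.

For the second, note that (5) implies $R\leqslant(J-2)(J-3)/\sqrt2+1$. If $J\leqslant4$, this gives $R\leqslant2$, which satisfies (13). If $J\geqslant5$, the identity

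$$2J(J-1)-\big(\sqrt2(J-2)+2\big)^2=(6-4\sqrt2)(J-2)\geqslant0$$

shows that $d_J>\sqrt2(J-2)+1$. Therefore

$$\frac{J-3}2\,d_J>\frac{(J-2)(J-3)}{\sqrt2}+\frac{J-3}2\geqslant R.\qquad■$$

| $J$ | 4 | 8 | 12 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| From [7] | 2 | 12 | 30 | 90 | 600 | 2450 |
| From [3] | 3 | 21 | 55 | 171 | 1176 | 4851 |
| Theor. 2 | 8 | 32 | 72 | 200 | 1250 | 5000 |
| Theor. 6 | 8 | 32 | 72 | 229 | 1645 | 6790 |
| Upper bound (4) | 9 | 40 | 93 | 269 | 1732 | 7000 |

**Table 1.** Numbers of complex sources for which (3) is proved to hold generically. The last row is the upper bound that [6] asserts is attained.

*Remark 1.* A nonzero polynomial cannot vanish at all real points. Theors. 2 and 5 therefore also hold for generic real $a_p$ and $b_p$, chosen independently of each other. This establishes the leading constant $1/\sqrt2$ conjectured in [3], in the case where all the generators of the subspace have rank 1.

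*Remark 2.* Real mixtures impose $b_p=a_p$, which our constructions do not respect. They say nothing about the real values tabulated in [6].

*Remark 3.* The larger range $R(R-1)\leqslant J^3(J-1)/2$ in [6, Theor. 5] is incorrect. That statement concerns the independence of the tensors $\Psi_{pq}=\Psi(A_pA_p^H,A_qA_q^H)$, $p\neq q$, where $(\Psi(\mathbf X,\mathbf Y))_{ijkl}=x_{ij}y^*_{kl}-x_{ik}y^*_{jl}$. The tensors in (3) equal $\Psi_{pq}+\Psi_{qp}$, so independence of the $\Psi_{pq}$ implies (3), and hence (4). The case $J=3$, $R=5$ lies in the larger range but violates (4).

## 5. CONCLUSION

For complex mixtures, condition (3) holds generically when $R(R-1)\leqslant(J-2)^2(J-3)^2/2$, and it never holds when $R(R-1)>J^2(J-1)^2/2$. The least number of sensors for which it holds generically is thus within two of the value stated in [6]. The largest number of sources is $J^2/\sqrt2-O(J)$. The proof consists of a commutator identity, an exchange argument and an averaging inequality. It does not settle the values of $R$ between (13) and (4), or the real case.
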